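# A Short Proof of the Risk Bound for Multi-scale Dynamic Network Estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Kang, Ganguly and Kolaczyk estimate a time-varying Granger causal network by penalized likelihood over recursive partitions of the time axis. They bound the Hellinger risk by $T^{-1/3}$, up to logarithms, when the coefficients have bounded variation. We prove this bound by completing a square on each time interval and summing a chi-square moment bound over intervals. The proof keeps the original penalties, and it needs no discretization, Kraft inequality, information inequality or wavelet approximation. It also gives the faster rate $T^{-2/3}$, up to logarithms, for a larger loss. The same square yields consistency of change point estimation.

*Keywords:* Bounded variation; Change point; Dynamic network; Recursive partitioning

## 1. Introduction

Recordings from interacting units, such as brain regions or financial institutions, are often summarized by a directed graph that shows which series help to predict which others. The interactions may change during the recording, and then both the graph and the times of change must be estimated.

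Kang, Ganguly and Kolaczyk (2017), henceforth KGK, partition the time axis and fit a vector autoregression on each block. They penalize the number of blocks and add a group lasso penalty within blocks. We take their risk bound (their Theorem 3.3) as the main theorem, since it is the one result about the complete estimators. Their Theorem 3.1, on a single splitting step, is also treated below. Their Theorem 3.2, on tuning within one stationary block, is not.

The only proof of the risk bound that we know is KGK's, which follows Li and Barron (2000) and Kolaczyk and Nowak (2005). It restricts the coefficients to a grid, bounds Hellinger risk by penalized Kullback–Leibler divergence, and checks a Kraft inequality. It then invokes a theorem on nonlinear Haar approximation and transfers that theorem to sampled and rounded sequences.

Related least squares problems have been handled more directly, and we borrow from that work. Controlling the noise one interval at a time appears in Boysen et al. (2009) for step functions. Acharya et al. (2016) do the same for segmented regression with a given number of blocks, and theirs is the closest argument to ours. Summing expected positive parts over a list of models is a familiar device in model selection; see Baraud (2000) and Birgé and Massart (2001). Our approximation step is a vector form of Example 1 of Boysen et al., with a dyadic refinement as in Chatterjee and Goswami (2021). The risk theorems in these papers concern other designs or other penalties, and we use none of them.

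The contribution here is a short, self-contained argument that works with KGK's prescribed penalty and an arbitrary design. It has three ingredients: (i) on each block, the gain from fitting noise is bounded by one chi-square variable; (ii) the expected excess of this variable over the penalty can be summed over intervals, so partitions are never counted; and (iii) a good comparison partition is found by cutting whenever the coefficients have moved a fixed distance.

Section 2 recalls the model and the estimators. Section 3 states the results, and Section 4 concludes. The proofs are in the appendix, where Section A.1 contains the whole proof of the risk bound.

## 2. Partition-based dynamic network models

### 2.1. The autoregressive model at one node

Fix a lag order $p$ and a node $u$ in a network with $N\ge2$ nodes, and put $q=(N-1)p$. Write $y_t=X_t(u)$. Let $x_t\in\mathbb R^q$ collect the lagged values $X_{t-\ell}(v)$ for $v\ne u$ and $1\le\ell\le p$. The model is

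$$
y_t=\mu_t+\epsilon_t,\qquad \mu_t=x_t'\theta_t,\qquad t=1,\dots,T .
$$

Here $\epsilon_t$ is centred Gaussian and independent of $x_1,\dots,x_t,\epsilon_1,\dots,\epsilon_{t-1}$. As in KGK, its variance is normalized to one.

Let $X$ be the $T\times q$ matrix with rows $x_t'$, and let $\Lambda T$ be the largest eigenvalue of $X'X$. Taking the trace gives

$$
\sum_{t=1}^T\|x_t\|^2\le q\Lambda T. \tag{1}
$$

Vector norms are Euclidean. We write $X_I$, $y_I$, $\mu_I$ and $\epsilon_I$ for restrictions to a time interval $I$.

### 2.2. Network inference

Recursive partitioning (RP) allows every partition of $\{1,\dots,T\}$ into intervals. Recursive dyadic partitioning (RDP), for $T$ a power of two, allows those obtained by repeated halving.

A *candidate* $b$ consists of an allowed partition $\mathcal P$ and a vector $b_I\in\mathbb R^q$ for each block $I\in\mathcal P$. Its mean vector $\mu(b)$ equals $X_Ib_I$ on $I$. Let $b_I(v)\in\mathbb R^p$ be the part of $b_I$ belonging to node $v$. Up to an additive constant, twice the criterion in KGK's equations (3), (5) and (6) is

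$$
J(b)=\|y-\mu(b)\|^2+\operatorname{pen}(b),\qquad
\operatorname{pen}(b)=\kappa|\mathcal P|+4\lambda\sum_{I\in\mathcal P}\sum_{v\ne u}\|b_I(v)\|,
$$

where

$$
\kappa=6(N-1)\log T\quad\text{for RP},\qquad \kappa=2(N-1)\log T\quad\text{for RDP}.
$$

The estimator $\hat\theta$ is any measurable minimizer of $J$. Its partition is $\hat{\mathcal P}$, and $\hat\mu=\mu(\hat\theta)$. A needless cut only increases the penalty, so treating the partition as part of the candidate does not change the estimator.

## 3. Theoretical properties

We first bound the risk of the two estimators and then consider a single splitting step. Both results use the following assumption.

**Assumption 1.** For some constant $C$, each coordinate of $t\mapsto\theta_t$ has absolute value and total variation at most $C$, and $0\le\lambda\le C$.

The condition on $\theta$ is KGK's Assumption 6, which they take to include boundedness. They also require $\lambda\to0$ and $\lambda T^{1/2}\to\infty$. After enlarging $C$, any such positive sequence satisfies $C^{-1}T^{-1/2}\le\lambda\le C$.

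### 3.1. Risk analysis

As in KGK's analysis, the design $X$ is held fixed, and expectations are taken under the conditional density $p_\theta$ of $N(\mu,\mathrm{Id})$. The risk is $R(\hat\theta,\theta)=T^{-1}\mathbb E H^2(p_{\hat\theta},p_\theta)$, where

$$
H^2(p_{\hat\theta},p_\theta)=\int\big(\sqrt{p_{\hat\theta}}-\sqrt{p_\theta}\big)^2
=2\big(1-e^{-\|\hat\mu-\mu\|^2/8}\big)\le\min\big\{2,\tfrac14\|\hat\mu-\mu\|^2\big\}. \tag{2}
$$

**Theorem 1.** *Let Assumption 1 hold. Put $D=1$ for RP and $D=\log_2T$ for RDP. For every $T\ge2$ and every design $X$,*

$$
\frac1T\,\mathbb E\|\hat\mu-\mu\|^2=O\left(\Big(\frac{\Lambda D^2\log^2T}{T^2}\Big)^{1/3}+T^{-2/3}\right). \tag{3}
$$

*If also $\lambda\ge C^{-1}T^{-1/2}$, then*

$$
R(\hat\theta_{RDP},\theta)=O\left(\Big(\frac{\Lambda\log^4T}{T}\Big)^{1/3}\right),\qquad
R(\hat\theta_{RP},\theta)=O\left(\Big(\frac{\Lambda\log^2T}{T}\Big)^{1/3}\right). \tag{4}
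$$

*The implied constants depend only on $N$, $p$ and $C$.*

Statement (4) is KGK's Theorem 3.3, without the restriction $T>\lceil e^{2p/3}\rceil$. Their proof also absorbs $N$, $p$ and $C$ into the constants.

The substance of the theorem lies in (3). Since $H^2\le2$, every estimator has $R\le2/T$, and this already gives (4) when $\Lambda\ge T^{-2}$. That observation holds even if $N$ grows, or if feedback from $u$ alters the conditional law of $y$, but it says nothing about the estimator. KGK's argument in fact works with the unbounded loss

$$
-2\log\int\sqrt{p_{\hat\theta}\,p_\theta}=\tfrac14\|\hat\mu-\mu\|^2 .
$$

For this loss, (3) gives their rate whenever $\Lambda\ge1/T$, which holds as soon as one entry of $X$ has absolute value at least one. When $\Lambda$ is bounded away from zero, (3) improves their rate by a factor $T^{-1/3}$.

Avoiding the Kraft inequality also closes a gap. For one neighbour, KGK's grid contains $T^{p/2}$ coefficient vectors that are constant in time. Each has Kraft weight of order $T^{-3/2}$ under RP and $T^{-1/2}$ under RDP. The Kraft sum is therefore unbounded for $p\ge4$ and $p\ge2$, respectively. Theorem 1 holds for every $p$.

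### 3.2. Consistency of change point estimation

The design is now random, feedback is allowed, and $N$ may grow with $T$. Under $H_0$, $\theta_t$ is constant. Under $H_1$, it equals $\theta_L$ for $t\le\tau$ and $\theta_R$ for $t>\tau$.

The local test minimizes $J$ over candidates with at most two blocks. If it splits, we call the split point $\hat\tau$. Under $H_1$ we suppose that $\tau$ is an allowed split point, which is automatic for RP.

**Assumption 2.** The vectors $x_t$ are centred and jointly Gaussian. There is a constant $K$ such that, for every unit vector $a$, the covariance matrix of $(a'x_1,\dots,a'x_T)$ has operator norm at most $K$ and diagonal entries at least $1/K$.

**Assumption 3.** Under $H_1$, $\|\theta_L-\theta_R\|\ge1/K$, and $\Delta=\min(\tau,T-\tau)$ satisfies $\Delta/(N\log T)\to\infty$.

For a fixed, piecewise stable Gaussian autoregression, the upper bound in Assumption 2 follows from the geometric decay of covariances. The lower bound is KGK's invertibility assumption. For growing $N$ we require these bounds uniformly, a condition that KGK do not state. Assumption 3 makes explicit that the change is detectable. It covers $N=O(T^\gamma)$ with $\gamma<1/2$ whenever $\tau/T$ stays away from $0$ and $1$.

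**Theorem 2.** *Let Assumptions 1 to 3 hold, and let $T\to\infty$. Under $H_0$, the probability of a split tends to zero. Under $H_1$, it tends to one, and $|\hat\tau-\tau|=O_P(N\sqrt{\log T})$. In particular,*

$$
\mathbb P_{H_1}\big(|\hat\tau/T-\tau/T|>\eta\big)\to0\qquad\text{for every }\eta>0 .
$$

These are the conclusions of KGK's Theorem 3.1, obtained without their irrepresentable condition. Two points of interpretation are needed.

First, location is measured on their unit time scale, because exact recovery of the integer $\tau$ is impossible. Take $N=2$, $p=1$, $\theta_L=1$ and $\theta_R=0$, with $x_t$ white noise independent of $\epsilon$. Moving the change from $\tau$ to $\tau+1$ alters only the law of $(x_{\tau+1},y_{\tau+1})$, and this pair is independent of the other data. The total variation distance between the two models is thus a constant less than one. No estimator can be exactly right under both with probability tending to one.

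Second, the test uses $J$, the criterion that defines their estimators. Their appendix instead divides each residual sum of squares by the block length while keeping the $\log T$ charge for a split. For a fixed model the unsplit cost is then at most $\|y\|^2/T=O_P(1)$. That version splits with probability tending to zero under either hypothesis.

## 4. Conclusion

The criterion $J$ is a sum over blocks, and at most $T^2$ intervals can serve as blocks. These facts permit dynamic programming, and they also reduce the risk analysis to one chi-square calculation. Two questions remain outside our argument. One is to prove (3) for the unconditional risk in the presence of feedback. The other is to show a gain from sparsity, since we use the group lasso term only through its sign and size.

## References

Acharya, J., Diakonikolas, I., Li, J. and Schmidt, L. (2016) Fast algorithms for segmented regression. arXiv:1607.03990.

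Bai, J. and Perron, P. (1998) Estimating and testing linear models with multiple structural changes. *Econometrica*, **66**, 47–78.

Baraud, Y. (2000) Model selection for regression on a fixed design. *Probab. Theory Relat. Fields*, **117**, 467–493.

Basu, S. and Michailidis, G. (2015) Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, **43**, 1535–1567.

Birgé, L. and Massart, P. (2001) Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009) Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Statist.*, **37**, 157–183.

Burkholder, D. L. (1973) Distribution function inequalities for martingales. *Ann. Probab.*, **1**, 19–42.

Chatterjee, S. and Goswami, S. (2021) Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.*, **49**. arXiv:1911.11562.

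Kang, X., Ganguly, A. and Kolaczyk, E. D. (2017) Dynamic networks with multi-scale temporal structure. arXiv:1712.08586. (Our comments and numbering refer to this version.)

Kolaczyk, E. D. and Nowak, R. D. (2005) Multiscale generalised linear models for nonparametric function estimation. *Biometrika*, **92**, 119–133.

Li, J. Q. and Barron, A. R. (2000) Mixture density estimation. In *Advances in Neural Information Processing Systems*, 279–285.

Vershynin, R. (2012) Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.

Wang, D., Yu, Y., Rinaldo, A. and Willett, R. (2019) Localizing changes in high-dimensional vector autoregressive processes. arXiv:1909.06359.

Yao, Y.-C. (1988) Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.*, **6**, 181–189.

## Appendix

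### A.1. Proof of Theorem 1

Let $\Pi$ be the orthogonal projection onto a subspace containing $w$. For every vector $e$,

$$
\|e-w\|^2-\|e\|^2\ \ge\ \tfrac14\|w\|^2-\tfrac43\|\Pi e\|^2, \tag{5}
$$

because the two sides differ by $\frac34\|w-\frac43\Pi e\|^2$.

*Part 1: the noise.* Let $\mathcal I$ be the set of intervals that can occur as blocks. For $I\in\mathcal I$, project $\epsilon_I$ onto the span of $\mu_I$ and the columns of $X_I$, and let $\xi_I$ be the squared length of the projection. Then $\xi_I$ is chi-square with at most $q+1$ degrees of freedom.

Apply (5) on each block of $\hat{\mathcal P}$, with $e=\epsilon_I$ and $w=\hat\mu_I-\mu_I$, and drop the nonnegative group lasso term. For any nonrandom candidate $b$, this gives

$$
J(b)-\|\epsilon\|^2\ \ge\ J(\hat\theta)-\|\epsilon\|^2\ \ge\ \tfrac14\|\hat\mu-\mu\|^2-\sum_{I\in\mathcal I}\big(\tfrac43\xi_I-\kappa\big)_+ .
$$

The left side has mean $\|\mu(b)-\mu\|^2+\operatorname{pen}(b)$. For the sum, use $z_+\le3e^{z/3}$ and

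$$
\mathbb Ee^{4\xi_I/9}\le(1-8/9)^{-(q+1)/2}=3^{q+1}.
$$

The sum therefore has mean at most $3^{q+2}|\mathcal I|e^{-\kappa/3}$. The factor $|\mathcal I|e^{-\kappa/3}$ is at most $T^2\cdot T^{-2}$ for RP and at most $2T\cdot T^{-2/3}$ for RDP. In both cases,

$$
\tfrac14\mathbb E\|\hat\mu-\mu\|^2\le\|\mu(b)-\mu\|^2+\operatorname{pen}(b)+2\cdot3^{q+2}\,T^{1/3}. \tag{6}
$$

*Part 2: the comparison candidate.* Put $\nu_t=\sum_{s=2}^t\|\theta_s-\theta_{s-1}\|$, so that $\nu_T\le qC$. Given $h>0$, cut the time axis wherever $\lfloor\nu_t/h\rfloor$ increases. This makes at most $qC/h$ cuts. For RDP, start from the whole axis and keep halving any block with a required cut in its interior. Each cut causes at most $\log_2T$ halvings. Either way we obtain an allowed partition with at most $1+DqC/h$ blocks.

On each block take $b_I=\theta_{\min I}$. Then $\|b_I-\theta_t\|\le h$ for $t\in I$, so (1) gives $\|\mu(b)-\mu\|^2\le h^2q\Lambda T$. Each block adds at most $\kappa+4qC^2=O(\log T)$ to the penalty. Hence (6) becomes

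$$
\mathbb E\|\hat\mu-\mu\|^2=O\Big(h^2\Lambda T+\frac{D\log T}{h}+T^{1/3}\Big).
$$

Choosing $h^3=D\log T/(\Lambda T)$ proves (3). (If $\Lambda=0$, then $\hat\mu=\mu=0$.) When $\Lambda\ge1/T$, we have $T^{-2/3}\le(\Lambda/T)^{1/3}$, and (4) follows from (2) and (3).

*Part 3: vanishing designs.* This part serves only to extend (4) to $\Lambda<1/T$. If $\Lambda\ge T^{-2}$, then $R\le2/T\le2(\Lambda/T)^{1/3}$.

Suppose $\Lambda<T^{-2}$, and put $M=\max_s\|\sum_{t\le s}x_ty_t\|$. Since $\|X_I'y_I\|\le2M$, comparison with the zero candidate on one block gives

$$
J(b)-J(0)\ge4(\lambda-M)\sum_{I\in\mathcal P}\|b_I\|
$$

for every $b$. Thus $\hat\mu=0$ when $M<\lambda$. By (1), $\|\mu\|^2=O(\Lambda T)=O(1)$. The Cauchy–Schwarz inequality and Doob's $L^2$ inequality then give

$$
\mathbb EM^2\le(2\|\mu\|^2+8)\sum_t\|x_t\|^2=O(\Lambda T).
$$

By (2) and Markov's inequality, $TR\le\frac14\|\mu\|^2+2\mathbb EM^2/\lambda^2=O(\Lambda T^2)$. Finally, $\Lambda T\le(\Lambda/T)^{1/3}$ because $\Lambda T^2<1$. ∎

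### A.2. Proof of Theorem 2

We compare the fitted segmentation with the true one, a classical approach (Yao, 1988; Bai and Perron, 1998). See Wang et al. (2019) for localization in high-dimensional autoregressions.

Under $H_0$ put $\tau=T$. Call an interval $(s,t]\subseteq(0,T]$ *anchored* if $s$ or $t$ lies in $\{0,\tau,T\}$. There are at most four anchored intervals of each length. Let $\zeta_I$ be the squared length of the projection of $\epsilon_I$ onto the column space of $X_I$, and let $Z$ be the maximum of $\zeta_I$ over anchored intervals. Put $n_0=\lceil q\sqrt{\log T}\rceil$, so that $n_0=o(\kappa)$. Constants in this section do not depend on $N$.

**Lemma 3.** *Under Assumption 2, with probability tending to one,*

$$
X_I'X_I\succeq\frac{|I|}{2K}\,\mathrm{Id}\qquad\text{for all anchored }I\text{ with }|I|\ge n_0. \tag{7}
$$

*Moreover, $Z=O_P(n_0)$.*

*Proof.* We use three standard facts.

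(a) If $g_1,\dots,g_n$ are independent $N(0,1)$ variables and $0\le w_i\le K$, then $\mathbb P\{|\sum w_i(g_i^2-1)|\ge n/(4K)\}\le2e^{-cn}$ for some $c=c(K)>0$ (Vershynin, 2012, Corollary 5.17).

(b) There is a set of at most $9^q$ unit vectors $a$ such that $\|A\|_{\rm op}\le2\max_a|a'Aa|$ for every symmetric $q\times q$ matrix $A$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

(c) Real martingale differences satisfy $\mathbb E\max_{k\le n}|\sum_{i\le k}d_i|^4\le c'\,\mathbb E(\sum_{i\le n}d_i^2)^2\le c'n^2\max_i\mathbb Ed_i^4$, with $c'$ absolute (Burkholder, 1973).

For (7) we argue as Basu and Michailidis (2015) do. Let $|I|=n$ and $\|a\|=1$. Diagonalizing the covariance of $X_Ia$ shows that $\|X_Ia\|^2$ has the law of $\sum w_ig_i^2$ with $0\le w_i\le K$. By (a) and (b), $X_I'X_I$ is within $n/(2K)$ of its mean in operator norm, except with probability at most $2\cdot9^qe^{-cn}$. Its mean is at least $(n/K)\mathrm{Id}$. So (7) fails with probability at most $8\cdot9^q\sum_{n\ge n_0}e^{-cn}$, which tends to zero.

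The anchored intervals shorter than $n_0$ lie in a fixed set of at most $4n_0$ times. Since $\zeta_I\le\|\epsilon_I\|^2$, their contribution to $Z$ is $O_P(n_0)$.

For the longer intervals, (7) gives $\zeta_I\le2K\|S_I\|^2/|I|$, where $S_I=\sum_{t\in I}x_t\epsilon_t$. Each coordinate of $x_t\epsilon_t$ is a martingale difference with fourth moment at most $9K^2$. Also, $S_I$ is a difference of two partial sums, and $\|S_I\|^4\le q\sum_jS_{I,j}^4$. Hence (c) gives

$$
\mathbb E\max_{I\subseteq W}\|S_I\|^4=O(q^2n^2)
$$

for any fixed interval $W$ of length at most $n$. The anchored intervals with $n/2<|I|\le n$ lie in four such intervals $W$. Summing over $n=1,2,4,\dots$ below $2T$ gives

$$
\mathbb E\max_{I\text{ anchored}}\frac{\|S_I\|^4}{|I|^2}=O(q^2\log T)=O(n_0^2).
$$

Markov's inequality completes the proof of the lemma. ∎

To prove the theorem, let $m$ and $\hat m$ be the true and fitted numbers of blocks. The true and fitted cuts together divide $(0,T]$ into at most three intervals, all anchored. On each of them, $\hat\mu_I-\mu_I$ lies in the column space of $X_I$. Apply (5) on these intervals, and use $J(\hat\theta)\le J(\theta)\le\|\epsilon\|^2+\kappa m+8qC^2$. This gives

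$$
\tfrac14\|\hat\mu-\mu\|^2+\kappa(\hat m-m)\le4Z+8qC^2=O_P(n_0). \tag{8}
$$

*Part 1.* Under $H_0$, a split makes the left side of (8) at least $\kappa$. Since $n_0=o(\kappa)$, this has probability tending to zero.

*Part 2.* Under $H_1$, work on the event (7), and suppose the fit does not cut exactly at $\tau$. Then $\tau$ divides one fitted block, with coefficient vector $\beta$, into two anchored intervals. Let $n$ be the smaller of their lengths. If $n\ge n_0$, then

$$
\|\hat\mu-\mu\|^2\ge\frac n{2K}\big(\|\beta-\theta_L\|^2+\|\beta-\theta_R\|^2\big)\ge\frac n{4K}\|\theta_L-\theta_R\|^2\ge\frac n{4K^3}.
$$

So in every case

$$
n\le n_0+4K^3\|\hat\mu-\mu\|^2. \tag{9}
$$

If there is no split, then $n=\Delta$, while (8) and (9) bound $n$ by $O_P(\kappa)$. Since $\Delta/\kappa\to\infty$, this has probability tending to zero.

If there is a split, then $\hat m=m$ and $n\ge\min(\Delta,|\hat\tau-\tau|)$. Now (8) and (9) bound $n$ by $O_P(n_0)$. Since $n_0=o(\Delta)$ and $\Delta\le T$, we conclude that $|\hat\tau-\tau|=O_P(n_0)=o_P(T)$. ∎
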